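# The Price of Recursion: Optimal Rates for Linear-Oracle Methods over Estimated Strongly Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive Frank-Wolfe algorithm of Kaiser and Sutter replaces an unknown domain by a new estimate in every iteration. We determine how far its accelerated guarantees can be improved by any method with the same oracle access. Let the objective be $L$-smooth and strongly convex with fixed condition number, and let its gradient at the optimum have norm at most $G$. Let the domain be $1/R$-strongly convex. Each estimate lies within Hausdorff distance $\delta\le R$ of the domain and is replaced after $m$ linear minimizations. For $m>1$, the estimates are also assumed to be $1/R$-strongly convex. With exact gradients, and among methods that stay feasible under inner approximations, the dimension-free minimax error after $T$ calls has order
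$$G\delta+L\Big(\delta^2+\frac{R\delta}{mT}+\frac{R^2}{T^4}\Big).$$
The third term is the price of changing the estimate. Randomized methods pay it even when the estimates are nested, strongly convex and fixed in advance. For $G=0$, reaching an error of order $L\delta^2$ takes order $R/\delta$ calls if the estimate changes after every call, but only order $\sqrt{R/\delta}$ if one estimate is kept. For $G=0$, $m=1$ and estimation errors $Rt^{-r}$, the optimal exponent is $\min\{2r,1+r,4\}$, and the recursive Frank-Wolfe algorithm attains it for every $r<1$. The hard instances depend on $T$ and have dimension polynomial in $T$.

**Keywords.** Frank-Wolfe Algorithm · Data-Driven Optimization · Oracle Complexity · Strongly Convex Sets · Minimax Rates

## 1. Introduction

Consider the problem
$$\text{minimize } f(x)\ \text{ subject to } x\in D, \tag{P}$$
where $f$ is smooth and convex and $D$ is a compact convex subset of a finite-dimensional Hilbert space $H$. Denote its optimal value by $\mathrm P^\star$. The Frank-Wolfe algorithm [1] accesses $D$ only through a linear minimization oracle (LMO). When $f$ and $D$ have to be learned, Kaiser and Sutter [2] propose to spend one LMO call on each incoming pair of estimates $(f_n,D_n)$:
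$$s_{n+1}\in\arg\min\{\langle s,\nabla f_{n+1}(x_n)\rangle: s\in D_{n+1}\},\qquad x_{n+1}=x_n+\lambda_n(s_{n+1}-x_n),\qquad \lambda_n=\frac2{n+2}. \tag{1}$$

If the estimation errors are $O(n^{-r})$ with $r\le1$, they obtain $|f(x_n)-\mathrm P^\star|=O(n^{-r})$ [2, Theorem 2]. This improves to $O(n^{-2r})$ for a known strongly convex objective, a strongly convex domain, inner estimates and an interior minimizer [2, Theorem 4]. The constant in the second bound depends on the distance from the minimizer to the boundary.

For a strongly convex objective on an exactly known strongly convex domain, the optimal rate after $T$ LMO calls was recently shown to be $T^{-4}$ [3, 4]. One might therefore hope for a recursive method whose error is the statistical error plus $O(T^{-4})$. We show that no such method exists, and we identify the missing term.

**Our Setting.** The objective is $L$-smooth and strongly convex, and $D$ is $1/R$-strongly convex. The estimates have Hausdorff error at most $\delta$, and each is available for $m$ consecutive calls. If $m>1$, they are $1/R$-strongly convex too. The recursion (1) has $m=1$, while solving a single estimated problem corresponds to $m\ge T$. The central quantity is
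$$\mathcal E=\delta^2+\frac{R\delta}{mT}+\frac{R^2}{T^4}. \tag{2}$$
Its middle term dominates when $mR/T^3\le\delta\le R/(mT)$.

We call a method *feasible* if its output lies in $D$ whenever all estimates are contained in $D$. For feasible methods, exact gradients and problems whose unconstrained minimizer lies in $D$, the minimax error has order $L\mathcal E$. The number of calls needed to reach the statistical error $O(L\delta^2)$ is then as follows.

| The estimate changes | Order of the number of calls |
|---|---|
| never | $\sqrt{R/\delta}$ |
| after every $m$ calls | $\sqrt{R/\delta}+R/(m\delta)$ |
| after every call | $R/\delta$ |

In the worst case, recursion thus squares the cost of reaching statistical accuracy.

**Contributions.** In this setting we prove the following.

- For $\delta\le R/(mT)$, every randomized method has error $\Omega(L\mathcal E)$ on some instance of dimension $O(T^3\log(2T))$ (Theorem 1). The objective is a known quadratic, the output may be infeasible, and the estimates are nested and strongly convex. Each estimate on its own can be solved at the rate $T^{-4}$, so the additional loss is caused by the changes.
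- We give a deterministic method that matches this bound without logarithmic factors, for every fixed condition number (Theorem 2). This determines the minimax rate, including the effect of gradient errors (Theorem 3).
- For $m=1$, domain errors $O(t^{-r_1})$, gradient errors $O(t^{-r_2})$ and a vanishing gradient at the optimum, the optimal exponent for feasible methods is $\min\{2r_1,1+r_1,2r_2,4\}$ (Corollary 1). Hence the exponent $2r$ of [2] cannot be continued beyond $r=1$ uniformly in the dimension and the position of the minimizer.
- With exact gradients and $r<1$, the recursion (1) is minimax optimal, without assuming inner estimates or an interior minimizer (Proposition 4).

**Related Work.** On general convex domains, LMO methods cannot beat the rate $1/T$ in high dimension [5, 6]. If both the objective and the domain are strongly convex, Frank-Wolfe attains $T^{-2}$ [7, 8], and this is tight for line search and short steps [9]. Lower bounds for unrestricted queries are due to Grimmer and Liu [4] for deterministic methods and to Pokutta [10] for randomized ones. Pokutta [3] established the optimal rate $T^{-4}$, and [4] concurrently obtained the upper bound for perfectly conditioned objectives. In these works a single set answers all calls. The case $\delta=0$ of our rate is theirs. We also adopt the architecture of [3], a projected gradient loop whose projections are computed by an accelerated method in the dual.

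Frank-Wolfe with inexact oracles is studied in [5, 11, 12]. Devolder, Glineur and Nesterov showed that accelerated gradient methods must accumulate oracle errors [13], and they designed methods of intermediate speed [14]. For $m=1$, our middle term is the counterpart of their trade-off, and our algorithm uses a variant of their idea. Their lower bound hides a nonsmooth function within the error tolerance, which here would correspond to one fixed polyhedral estimate. That argument does not apply to strongly convex estimates and does not give the dependence on $m$. Charging an accelerated method only when its objective changes appears in [15], in the context of time-varying networks.

Our construction uses orthogonal directions with staggered offsets [16, 17] and a random rotation [18]. The new ingredient is that the offsets move with time. Only the directions in the current block have to be staggered, so the Hausdorff error is paid for $m$ directions rather than for all $T$.

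**Structure.** Section 2 defines the oracle model. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 derives the minimax rates and returns to the recursion (1). Appendix A contains three deferred proofs.

**Notation.** We write $[T]=\{1,\dots,T\}$ and $a_+=\max\{a,0\}$. The closed ball is $\mathbb B(x,\rho)$, the Hausdorff distance is $d_H$, and $\Pi_U$ is the projection onto $U$. The letters $c,C$ denote positive absolute constants when they appear in bounds, and $C_\kappa$ denotes a constant depending only on the condition number. Their values may change between lines.

## 2. Oracle Formulation

Fix $0<\mu\le L$, $R>0$, $\delta\in[0,R]$, $\zeta\in[0,LR]$ and $m\in\mathbb N$, and put $\kappa=L/\mu$. A set $K$ is *$\alpha$-strongly convex* if
$$\mathbb B\big(\lambda x+(1-\lambda)y,\ \tfrac\alpha2\lambda(1-\lambda)\|x-y\|^2\big)\subseteq K\qquad\text{for all }x,y\in K,\ \lambda\in[0,1].$$
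Balls of radius at most $1/\alpha$ have this property, and so do their intersections.

**Assumption 1.** The function $f:H\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The set $D$ is nonempty, compact and $1/R$-strongly convex.

Let $x^\star$ be the solution of (P), and put $G^\star=\|\nabla f(x^\star)\|$.

**Assumption 2.** The sets $D_t$ are nonempty, compact and convex, and for all $t\in\mathbb N$,
$$d_H(D_t,D)\le\delta,\qquad \sup_x\|\nabla f_t(x)-\nabla f(x)\|\le\zeta.$$
The set $D_t$ depends on $t$ only through its *block* $\lceil t/m\rceil$. If $m>1$, every $D_t$ is $1/R$-strongly convex.

An *instance* consists of data satisfying both assumptions, together with a rule for breaking ties in the LMO.

**Definition 1 (Method).** A *method* knows $H$, the parameters above and the horizon $T$. In round $t$, it evaluates $\nabla f_t$ at a point of its choice. It then chooses a direction $w_t$ and receives a minimizer of $\langle w_t,\cdot\rangle$ over $D_t$, called the *answer*. After $T$ rounds it outputs a point $\hat x\in H$. All choices are measurable functions of the past observations and an independent random seed. The *risk* of the method is $\mathbb E|f(\hat x)-\mathrm P^\star|$. The method is *feasible* if $\hat x\in D$ almost surely on every instance with $D_t\subseteq D$ for all $t$.

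Every method that outputs a convex combination of its answers is feasible. This includes (1).

**Remark 1.** In [2], bounds on the estimation errors hold on events of high probability. Our upper bounds are pathwise, so they apply on such events.

By rescaling $x$ and $f$, we assume $R=L=1$ in all proofs.

## 3. Theoretical Analysis and Lower Bounds

We construct two streams of estimates that look identical for $T$ rounds but have different optimal values. Each estimate is a strongly convex hull of small balls, and the radii are scheduled so that round $t$ exposes at most one new center.

### 3.1. Geometric Tools

**Definition 2 (Ball Hull).** A *configuration* $\mathcal B$ is a nonempty finite family of pairs $(p_i,r_i)\in H\times[0,\infty)$ with $\|p_i\|+r_i\le1/2$. Define
$$Z(\mathcal B)=\bigcap_i\mathbb B(p_i,1-r_i),\qquad K(\mathcal B)=\bigcap_{c\in Z(\mathcal B)}\mathbb B(c,1).$$

Thus $K(\mathcal B)$ is the intersection of all unit balls that contain every $\mathbb B(p_i,r_i)$. It is compact and $1$-strongly convex, and it grows when pairs are added or radii are increased. Such hulls are classical [19]. The next lemma is proved in Appendix A.

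**Lemma 1.** Let $\mathcal B$ be a configuration.

(a) Let $\|w\|=1$ and let $c$ maximize $\langle w,\cdot\rangle$ over $Z(\mathcal B)$. Then $c-w$ is the unique minimizer of $\langle w,\cdot\rangle$ over $K(\mathcal B)$. Moreover, $c=\bar p+w/\Theta$ for some $\bar p\in\operatorname{conv}\{p_i\}$ and $\Theta\ge1$.

(b) If the configuration $\mathcal B'$ arises from $\mathcal B$ by increasing each radius by at most $\varepsilon\le1/2$, then $d_H(K(\mathcal B),K(\mathcal B'))\le3\varepsilon$.

### 3.2. Preliminaries and Intermediate Results

**Construction of the Streams.** Fix $k\in\mathbb N$, $M\in(0,1/50]$ and $\rho\ge0$. Put
$$h=M/\sqrt T,\qquad \tau=\rho+(4k+1)M^2,$$
and assume $\tau\le h$. Let $v_0,\dots,v_T\in\mathbb R^d$ be orthonormal. For $i,t\in[T]$, define
$$r_{i,t}=\rho+4M^2\min\big\{k,\ (k\lceil t/k\rceil+1-i)_+\big\}.$$
Indices in past blocks of length $k$ have the largest radius, indices in future blocks have the smallest, and the radii decrease linearly across the current block. In particular,
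$$\rho\le r_{t,t}-4M^2\qquad\text{and}\qquad r_{j,t}\le r_{t,t}-4M^2\quad\text{for all }j>t. \tag{3}$$

Consider the configurations
$$\begin{aligned}
\mathcal A_t&=\{(-v_0/4,\,1/8)\}\cup\{(Mv_i,r_{i,t}):i\le t\},\\
\mathcal B_t^0&=\{(-v_0/4,\,1/8)\}\cup\{(Mv_i,r_{i,t}):i\le T\},\\
\mathcal B_t^1&=\mathcal B_t^0\cup\{(0,\rho)\}.
\end{aligned}$$
For $b\in\{0,1\}$, set $D_t^b=K(\mathcal B_t^b)$ for $t\le T$. The true domain is $D^b=D_T^b$, and $D_t^b=D^b$ for $t>T$.

These estimates are $1$-strongly convex, increase with $t$ and depend only on $\lceil t/k\rceil$. They all contain $\mathbb B(-v_0/4,1/8)$. Lemma 1(b) gives
$$d_H(D_t^b,D^b)\le12kM^2. \tag{4}$$
If $k=T$, all estimates equal $D^b$. We let every oracle answer the zero direction with $-v_0/4$.

**Indistinguishability.** The next result is the core of the lower bound.

**Lemma 2.** Let $d\ge T+16M^{-2}\log(2T)$. Fix $v_0$, and let $(v_1,\dots,v_T)$ be a uniformly random orthonormal frame in $v_0^\perp$. Run a method with the same seed on both streams, using the same fixed objective $f_t=f$. With probability at least $1/2$, the two outputs coincide.

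*Proof.* We first claim that if a unit vector $w$ satisfies
$$|\langle w,v_j\rangle|\le M/2\qquad\text{for all }j\ge t, \tag{5}$$
then $K(\mathcal A_t)$, $D_t^0$ and $D_t^1$ give the same answer to $w$.

Let $c=\bar p+w/\Theta$ maximize $\langle w,\cdot\rangle$ over $Z(\mathcal A_t)$, as in Lemma 1(a). We have $\langle\bar p,v_t\rangle\le M$ and $\langle\bar p,v_j\rangle=0$ for $j>t$. Hence $\langle c,v_t\rangle\le3M/2$ and $\langle c,v_j\rangle\ge-M/2$, so that
$$\begin{aligned}
\|c-Mv_j\|^2&=\|c-Mv_t\|^2+2M\langle c,v_t-v_j\rangle\le(1-r_{t,t})^2+4M^2,\\
\|c\|^2&=\|c-Mv_t\|^2+2M\langle c,v_t\rangle-M^2\le(1-r_{t,t})^2+2M^2.
\end{aligned}$$
Since $r_{t,t}\le1/2$, both right-hand sides are at most $(1-r_{t,t}+4M^2)^2$. By (3),
$$c\in Z(\mathcal B_t^1)\subseteq Z(\mathcal B_t^0)\subseteq Z(\mathcal A_t).$$
Thus $c$ is a maximizer over all three sets, and Lemma 1(a) proves the claim.

Now fix the seed and consider an auxiliary run in which round $t$ is answered from $K(\mathcal A_t)$. Zero directions receive the same answer in all runs, and we normalize the other directions. In the auxiliary run, $w_t$ depends only on $v_1,\dots,v_{t-1}$. Given these vectors, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$.

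A uniform unit vector $v\in\mathbb R^n$ satisfies $\mathbb P[\langle w,v\rangle\ge\varepsilon]\le e^{-n\varepsilon^2/2}$ whenever $\|w\|\le1$ [21, Lemma 2.2]. Therefore (5) fails in some round with probability at most
$$2T^2e^{-(d-T)M^2/8}\le1/2.$$
Outside this event, the claim and induction on $t$ show that both actual runs coincide with the auxiliary run. ∎

**Separation of the Domains.** The set $D^1$ contains $\mathbb B(0,\rho)$. The next lemma shows that $D^0$ stays away from the origin when $\tau$ is small compared with $h$.

**Lemma 3.** For all $g\ge0$ and $\phi\in[0,\pi/4]$,
$$\operatorname{dist}(gv_0,D^0)\ge g\cos\phi+h\sin\phi-\tau.$$
Moreover, $g-\tau\le\operatorname{dist}(gv_0,D^b)\le\sqrt{g^2+h^2}$ for $b\in\{0,1\}$.

*Proof.* Put $\bar v=T^{-1/2}\sum_{i=1}^Tv_i$, and define
$$u=v_0\cos\phi-\bar v\sin\phi,\qquad a=h\sin\phi,\qquad c=-(1-\tau+a)u.$$
For $i\in[T]$ we have $\langle u,Mv_i\rangle=-a$. Therefore
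$$\|c-Mv_i\|^2=(1-\tau)^2-a^2+M^2\le(1-\tau+M^2)^2\le(1-r_{i,T})^2.$$
Furthermore,
$$\|c+v_0/4\|\le\|u-v_0/4\|+|\tau-a|\le\big(\tfrac{17}{16}-\tfrac{\sqrt2}4\big)^{1/2}+\tfrac1{50}<\tfrac78.$$
Hence $c\in Z(\mathcal B_T^0)$ and $D^0\subseteq\mathbb B(c,1)$. The distance from $gv_0$ to this ball is at least $\langle u,gv_0-c\rangle-1$, which is the first bound.

For $\phi=0$ we also have $\|c\|=1-\tau\le1-\rho$, so the same ball contains $D^1$. This gives the bound $g-\tau$. Finally, both domains contain $h\bar v$, the barycenter of the points $Mv_i$, which gives the upper bound. ∎

### 3.3. Results on Lower Bounds

**Theorem 1 (Lower Bound for Changing Estimates).** Let $\delta\le R/(mT)$ and $d\ge10^5\,T^3\log(2T)$, and put
$$\sigma=\max\Big\{\sqrt{\tfrac{R\delta}{mT}},\ \tfrac R{T^2}\Big\}.$$
For every method there is an instance in $\mathbb R^d$, with $f_t=f=\frac L2\|\cdot\|^2$ and $G^\star\le L\sigma$, on which its risk is at least $L\sigma^2/80000$. The estimates are $1/R$-strongly convex, increase to $D$ and contain a common ball of radius $R/8$.

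If the method is feasible, the instance can be chosen so that $x^\star=0$ and $\mathbb B(0,\sigma/500)\subseteq D$.

*Proof.* Take $k=T$ if $\sigma=T^{-2}$, and $k=m$ otherwise. In both cases $kT\sigma\le1$. Set
$$h=\sigma/50,\qquad M=h\sqrt T,\qquad \rho=h/10.$$
Then $T^{-3/2}/50\le M\le1/50$, so the dimension condition of Lemma 2 holds. Also $5kM^2=5kTh^2\le h/10$, so $\tau\le h/5$.

In the first case the estimates are exact. In the second case, (4) bounds their error by $12mTh^2=12\delta/2500$. Both streams therefore satisfy Assumption 2.

Let $\mathrm P_b^\star$ be the optimal value on $D^b$. We have $\mathrm P_1^\star=0$. Lemma 3 with $g=0$ and $\phi=\pi/4$ gives
$$h/2\le\operatorname{dist}(0,D^0)\le h.$$
Thus $\mathrm P_0^\star\ge h^2/8$, and $G^\star\le h$ on both instances.

Whenever the two outputs coincide, the two errors sum to at least $h^2/8$. By Lemma 2, the risk averaged over the frame and over $b$ is at least $h^2/32=\sigma^2/80000$. Some fixed frame and some $b$ attain this bound.

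A feasible method outputs a point of $D^0$ on the stream $b=0$. Whenever the outputs coincide, its error on the stream $b=1$ is therefore at least $h^2/8$. We may thus choose $b=1$, and then $\mathbb B(0,\rho)\subseteq D$. ∎

The same loss occurs when the constraint is active and the size of the optimal gradient is prescribed.

**Proposition 1.** Let $\delta>0$ and $L\sqrt{R\delta/(mT)}\le G\le LR/(20mT)$. In sufficiently high dimension, every method has risk at least $LR\delta/(80000\,mT)$ on an instance with a known quadratic objective, nested $1/R$-strongly convex estimates and $G/2\le G^\star\le2G$.

*Proof.* Take $k=m$, $h=\sqrt{\delta/(mT)}/50$, $M=h\sqrt T$, $\rho=0$ and $f=\frac12\|\cdot-Gv_0\|^2$. Then $h\le G$, $M\le1/50$ and $\tau G\le5mTh^2G\le h^2/4$. In particular, $\tau\le h/4$. Assumption 2 follows from (4) as before.

Lemma 3 gives the bounds on $G^\star=\operatorname{dist}(Gv_0,D^b)$. With $\tan\phi=h/G$, it also gives
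$$2\mathrm P_0^\star\ge\big(\sqrt{G^2+h^2}-\tau\big)^2\ge G^2+h^2-2\sqrt2\,\tau G\ge G^2+h^2/4.$$
Since $0\in D^1$, we have $2\mathrm P_1^\star\le G^2$. The optimal values differ by at least $h^2/8$, and we conclude as in Theorem 1. ∎

The remaining terms of the minimax rate are statistical and follow from standard two-point arguments.

**Proposition 2.** The following hold in every dimension and for every $T$.

(a) If $G\ge L\delta$, every method has risk at least $G\delta/4$ on an instance with $G^\star\le G$.

(b) Every feasible method has risk at least $L\delta^2/2$ on an instance with $G^\star=0$.

(c) Every method has risk at least $\zeta^2/(2L)$ on an instance with $G^\star=0$.

*Proof.* Fix a unit vector $v$. For (a), let $f_t=f=\frac12\|\cdot-(1-\delta+G)v\|^2$ and $D_t=\mathbb B(0,1-\delta)$. Let $D$ be either this ball or $\mathbb B(0,1)$. The observations are identical, and the optimal values differ by $G\delta-\delta^2/2\ge G\delta/2$.

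For (b), use the same pair with $G=\delta$. A feasible method must output a point of the smaller ball. Its error on the larger ball, where $G^\star=0$, is at least $\delta^2/2$.

For (c), take $D_t=D=\mathbb B(0,1)$, $f_t=\frac12\|\cdot\|^2$ and $f^\pm=\frac12\|\cdot\mp\zeta v\|^2$. Both optimal values vanish, while $f^++f^-\ge\zeta^2$ everywhere. ∎

### 3.4. Comments on the Assumptions

As in [3, 4, 10], the instance and its dimension depend on the horizon. We make no asymptotic claim about a single fixed instance. The diameter of our hard domains is always of order $R$.

The guaranteed distance from the interior minimizer to the boundary in Theorem 1 decreases with $T$. For a prescribed distance $\rho_0\ge\delta$, the theorem applies as long as $mT\le R\delta/(500\rho_0)^2$. Taking $\rho_0=4\delta$ meets the condition of [2, Theorem 4] that this distance exceed three times the estimation error. Even under that condition, a feasible method with $m=1$ needs order $R/\delta$ rounds to reach an error of order $L\delta^2$.

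## 4. Convergence Acceleration with Changing Estimates

We now match the lower bound. The method builds momentum only during epochs of limited length, and it pays for the estimation error only when the estimate changes or an epoch ends.

Write $D^{+}=D+\mathbb B(0,\delta)$. This set is convex and contains all answers. A $1$-strongly convex set of diameter $\ell$ contains a ball of radius $\ell^2/8$, so $\operatorname{diam}D\le4$ and $\operatorname{diam}D^+\le6$. The following lemma is proved in Appendix A.

**Lemma 4.** Let $K$ be compact and $1$-strongly convex. Let $K'$ be compact and convex with $d_H(K,K')\le\varepsilon\le1$, and let $s$ minimize $\langle w,\cdot\rangle$ over $K'$. Then every $x\in K+\mathbb B(0,\varepsilon)$ satisfies
$$\langle w,s-x\rangle\le7\varepsilon\|w\|-\tfrac18\|w\|\,\|s-x\|^2. \tag{6}$$
Consequently, if $w\ne0$, then for all $y\in H$,
$$\langle y,s-x\rangle\le7\varepsilon\|w\|+2\|y-w\|^2/\|w\|. \tag{7}$$

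### 4.1. Approximate Projections

We first approximate the projection of the origin onto $D$. Put $\nu=\operatorname{dist}(0,D)$ and $A_i=i(i+1)/2$. The inner loop below is a standard accelerated scheme [20], applied to the dual problem on a ball that avoids the origin.

> **Algorithm 1 (Contraction Stage).** The input is a point $x\in D^+$ and a number $\Delta>0$.
>
> 1. Put $a=\|x\|$. If $a^2\le3\Delta/4$, return $x$.
> 2. Put $U=\mathbb B(x,a/2)$, $\beta=16/a$, $\xi=11\delta a$ and $z_0=x$. With the convention $1/0=\infty$, set
> $$J=\Big\lceil\min\Big\{\sqrt{2\beta},\ \frac{m\Delta}{8\xi}\Big\}\Big\rceil,\qquad Q=\Big\lceil\frac{2\beta}{J^2}\Big\rceil.$$
> 3. Perform $Q$ epochs. In each epoch, set $y_0=z_0$ and compute, for $i\in[J]$,
> $$w_i=\frac{A_{i-1}y_{i-1}+iz_{i-1}}{A_i},\qquad s_i=\text{the answer to }w_i,$$
> $$z_i=\Pi_U\Big(\frac{is_i+\beta z_{i-1}}{i+\beta}\Big),\qquad y_i=\frac{A_{i-1}y_{i-1}+iz_i}{A_i}.$$
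> Record $\tilde s=A_J^{-1}\sum_iis_i$, and start the next epoch with $z_0\leftarrow z_J$.
> 4. Let $\bar s$ be the mean of the recorded points. Return the point $x^+$ of least norm on the segment $[x,\bar s]$.

**Lemma 5.** Algorithm 1 uses at most $1+C\Delta^{-1/4}+C\delta/(m\Delta)$ calls, and its output satisfies $\|x^+\|\le\|x\|$. If $\|x\|^2\le\nu^2+\Delta$ and $\Delta\ge176\,\delta\|x\|$, then $\|x^+\|^2\le\nu^2+3\Delta/4$.

*Proof.* Assume $a^2>3\Delta/4$, as otherwise there is nothing to prove. The number of calls is
$$QJ\le\frac{2\beta}J+J\le1+2\sqrt{2\beta}+\frac{16\beta\xi}{m\Delta}.$$
Since $\beta\xi=176\delta$ and $\beta\le C\Delta^{-1/2}$, this has the stated size. The norm bound follows from step 4.

*One step.* Let $\Phi(u,s)=\langle u,s\rangle-\frac12\|u\|^2$. All points $w_i,y_i,z_i$ lie in $U$, so their norms lie in $[a/2,3a/2]$. Define $V_0=0$ and
$$V_i=A_i\Big(\Phi(y_i,s_i)-\frac4a\|y_i-w_i\|^2\Big).$$
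Inequality (7) with $K=D$ and $\varepsilon=\delta$ gives
$$V_i\le A_i\big(\Phi(y_i,s)+\xi\big)\qquad\text{for all }s\in D^+. \tag{8}$$
If calls $i$ and $i+1$ lie in the same block, then $m>1$ and both are answered by the same strongly convex set. Applying (7) to that set with $\varepsilon=0$ shows that (8) holds for $s=s_{i+1}$ without the term $\xi$. For $i\ge2$, put $\xi_i=\xi$ if calls $i-1$ and $i$ lie in different blocks. Put $\xi_i=0$ in all other cases.

We have $y_i-w_i=i(z_i-z_{i-1})/A_i$ and $i^2\le2A_i$. Concavity of $\Phi(\cdot,s_i)$ therefore gives
$$V_i\ge A_{i-1}\Phi(y_{i-1},s_i)+i\Phi(z_i,s_i)-\tfrac\beta2\|z_i-z_{i-1}\|^2.$$
The point $z_i$ maximizes the $\beta$-strongly concave function $u\mapsto i\Phi(u,s_i)-\frac\beta2\|u-z_{i-1}\|^2$ over $U$. Together with (8), this yields, for all $u\in U$,
$$V_i\ge V_{i-1}-A_{i-1}\xi_i+i\Phi(u,s_i)+\tfrac\beta2\big(\|u-z_i\|^2-\|u-z_{i-1}\|^2\big). \tag{9}$$

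*Summing over epochs.* An epoch contains at most $(J-1)/m+1$ changes of block. Applying (8) to the point of $D$ nearest to the origin gives $V_J\le A_J(\nu^2/2+\xi)$. Summing (9), we obtain
$$\Phi(u,\tilde s)\le\frac{\nu^2}2+\Big(\frac{J-1}m+2\Big)\xi+\frac\beta{2A_J}\big(\|u-z_0\|^2-\|u-z_J\|^2\big).$$
The middle term is at most $\Delta/8+22\delta a\le\Delta/4$. The last term telescopes over the epochs. Since $2QA_J\ge QJ^2\ge2\beta$, averaging gives
$$\Phi(u,\bar s)\le\frac{\nu^2}2+\frac\Delta4+\frac12\|u-x\|^2\qquad\text{for all }u\in U. \tag{10}$$

*The output.* Optimality of $x^+$ on the segment gives $\langle x^+,\bar s-x^+\rangle\ge0$ and $\langle x^+,x-x^+\rangle\ge0$. The second inequality implies $\|x-x^+\|^2\le a^2-\|x^+\|^2$.

If $x^+\notin U$, then $\|x^+\|^2\le3a^2/4\le\nu^2+3\Delta/4$. If $x^+\in U$, we take $u=x^+$ in (10) and find
$$\tfrac12\|x^+\|^2\le\Phi(x^+,\bar s)\le\tfrac12\nu^2+\tfrac14\Delta+\tfrac12\big(\nu^2+\Delta-\|x^+\|^2\big).$$
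This rearranges to the claim. ∎

**Proposition 3.** Let $R=1$, $p\in H$, $\varepsilon\in(0,1]$ and $\nu=\operatorname{dist}(p,D)$. Starting in any round, $C(\varepsilon^{-1/4}+\delta/(m\varepsilon))$ calls suffice to find a convex combination $y$ of answers with
$$\|y-p\|^2\le\nu^2+\varepsilon+C\delta(\nu+\delta).$$

*Proof.* Translate so that $p=0$, and let $\pi\in D$ satisfy $\|\pi\|=\nu$. Obtain any answer $s$, and let $x_0$ be the answer to the direction $s$. Since $\langle s,x_0\rangle\le\langle s,\pi\rangle+\delta\|s\|$ and $\|s\|\le\nu+5$,
$$\|x_0\|^2\le\|s\|^2+2\langle s,\pi-s\rangle+2\delta\|s\|+36\le\nu^2+2\delta\nu+46.$$

Put $\Delta_j=100(3/4)^j$ and $\Delta_*=352\,\delta\nu+352^2\delta^2$. As long as $\Delta_j>\varepsilon$, let $x_{j+1}$ be the output of Algorithm 1 on $(x_j,\Delta_j)$. We claim that
$$\|x_j\|^2\le\nu^2+\max\{\Delta_j,\Delta_*\}.$$
This holds for $j=0$. If $\Delta_j\le\Delta_*$, it passes to $j+1$ because the norm does not increase. If $\Delta_j>\Delta_*$, then $176\,\delta\|x_j\|\le176\,\delta(\nu+\sqrt{\Delta_j})\le\Delta_j$, and Lemma 5 applies.

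The last iterate therefore has the required accuracy. Since $\Delta_j\le100$, each stage costs at most $C(\Delta_j^{-1/4}+\delta/(m\Delta_j))$ calls, and both terms form geometric series. ∎

### 4.2. Results on Convergence

**Theorem 2 (Upper Bound).** There is a deterministic method whose output is a convex combination of its answers and which satisfies, on every instance and for every $T\ge2$,
$$-G^\star\delta\le f(\hat x)-\mathrm P^\star\le C_\kappa\big(G^\star\delta+L\mathcal E+\zeta^2/L\big).$$

*Proof.* Every $x\in D^+$ satisfies
$$f(x)-\mathrm P^\star\ge\langle\nabla f(x^\star),x-x^\star\rangle\ge-G^\star\delta,$$
which is the lower inequality. For the upper inequality, put $F=G^\star\delta+\delta^2+\zeta^2$.

*The method.* Obtain any answer $s$, and let $x_0$ be the answer to $g=\nabla f_2(s)$. Put $\theta=\mu/4$ and $\varepsilon_j=(1-\theta/2)^j$. Given $x_j$, evaluate the current gradient estimate $g_j$ at $x_j$. Then let $x_{j+1}$ be the output of Proposition 3 for $p_j=x_j-g_j/2$ and the tolerance $\varepsilon_j$. After $T$ rounds, return the last completed iterate. Write $e_j=f(x_j)-\mathrm P^\star$.

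*Initial error.* Smoothness, the choice of $x_0$ and convexity give
$$f(x_0)\le f(s)+\langle g,x^\star-s\rangle+\delta\|g\|+6\zeta+18\le\mathrm P^\star+\delta\|g\|+11\zeta+18.$$
Since $\|g\|\le G^\star+5+\zeta$, we have $e_0\le C(1+F)$.

*Contraction.* Let $\ell=\|x_j-x^\star\|$ and
$$q(y)=\langle g_j,y-x_j\rangle+\|y-x_j\|^2=\|y-p_j\|^2-\|g_j\|^2/4.$$
Smoothness and Young's inequality give $f(y)\le f(x_j)+q(y)+\zeta^2/2$ for all $y$.

The distance $\nu=\operatorname{dist}(p_j,D)$ is at most $\delta+(G^\star+\ell+\zeta)/2$. The point $\bar x=x_j+\theta(x^\star-x_j)$ lies in $D^+$, so $\|\bar x-p_j\|^2\ge\nu^2-2\delta\nu$. Proposition 3 therefore gives
$$q(x_{j+1})\le q(\bar x)+\varepsilon_j+C\delta\ell+CF.$$
By strong convexity and $\mu=4\theta$, we have $q(\bar x)\le-\theta e_j+\theta\zeta\ell-\theta^2\ell^2$. Combining these bounds and maximizing over $\ell$ yields
$$e_{j+1}\le(1-\theta)e_j+\varepsilon_j+C_\kappa F.$$
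By induction, $e_j\le C_\kappa(\varepsilon_j+F)$ for all $j$.

*Number of calls.* Summing the costs from Proposition 3, the iterate $x_{j+1}$ is completed within $C_\kappa(\varepsilon_j^{-1/4}+\delta/(m\varepsilon_j))$ rounds. If $x_j$ is the output, this number exceeds $T$. Hence $\varepsilon_j\le C_\kappa(T^{-4}+\delta/(mT))$, which completes the proof. ∎

## 5. Minimax Rates and the Recursive Algorithm

For $G\ge0$, let $\mathcal V_T(G)$ be the infimum, over feasible methods, of the largest risk over instances of any finite dimension with $G^\star\le G$.

**Theorem 3 (Minimax Rate).** Under Assumptions 1 and 2, for all $T\ge2$ and $G\ge0$,
$$c\big(G\delta+L\mathcal E+\zeta^2/L\big)\le\mathcal V_T(G)\le C_\kappa\big(G\delta+L\mathcal E+\zeta^2/L\big).$$
If $G\ge L\sqrt{\mathcal E}$, the same bounds hold for the infimum over all methods.

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $\min\{\delta,1/(mT)\}$ in place of $\delta$. The resulting $\sigma$ satisfies $\sigma^2\le\mathcal E\le2(\sigma^2+\delta^2)$. It suffices to obtain a lower bound of the order of each of $\sigma^2$, $\delta^2$, $G\delta$ and $\zeta^2$.

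For feasible methods, Theorem 1 and Proposition 2(b, c) give $\sigma^2$, $\delta^2$ and $\zeta^2$ on instances with $G^\star=0$. The term $G\delta$ follows from Proposition 2(a) if $G\ge\delta$, and it is at most $\delta^2$ otherwise.

For arbitrary methods with $G\ge\sqrt{\mathcal E}$, we have $G\ge\sigma$ and $G\ge\delta$. Theorem 1 and Proposition 2(a, c) then give $\sigma^2$, $G\delta\ge\delta^2$ and $\zeta^2$. ∎

Some restriction on $G$ is needed for arbitrary methods. If $G=0$ and $f$ is known, its unconstrained minimizer solves (P).

**Corollary 1 (Polynomial Estimation Errors).** Let $m=1$ and $r_1,r_2>0$. Replace the error bounds in Assumption 2 by
$$d_H(D_t,D)\le Rt^{-r_1},\qquad\sup_x\|\nabla f_t(x)-\nabla f(x)\|\le LRt^{-r_2}.$$
For $T\ge4$, up to constants depending on $\kappa,r_1,r_2$, the minimax risk of feasible methods is
$$GR\,T^{-r_1}+LR^2\,T^{-\min\{2r_1,\ 1+r_1,\ 2r_2,\ 4\}}.$$
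With exact gradients, the entry $2r_2$ is omitted.

*Proof.* For the upper bound, run the method of Theorem 2 during the last $\lfloor T/2\rfloor$ rounds, with $\delta=(T/2)^{-r_1}$ and $\zeta=(T/2)^{-r_2}$. For the lower bound, use the instances behind Theorem 3 with $\delta=T^{-r_1}$ and $\zeta=T^{-r_2}$, and make all estimates exact after round $T$. With exact gradients, take $\zeta=0$ in both parts. ∎

For exact gradients and $G=0$, the optimal exponent is thus $2r$ for $r\le1$, then $1+r$ for $1\le r\le3$, and $4$ for $r\ge3$. In the first range, apart from its endpoint, the original recursion already attains it.

**Proposition 4.** Let Assumption 1 hold, let $f_t=f$, and let the compact convex sets $D_t$ satisfy $d_H(D_t,D)\le Rt^{-r}$ for some $r\in(0,1)$. Then the iterates of (1) satisfy
$$|f(x_n)-\mathrm P^\star|\le B\big(G^\star Rn^{-r}+LR^2n^{-2r}\big)\qquad\text{for all }n\in\mathbb N,$$
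where $B$ depends only on $\kappa$ and $r$.

The proof is in Appendix A. We do not determine the optimal dependence on $\kappa$ in Theorem 3, or whether Proposition 4 extends to $r=1$.

## A. Additional Proofs

### A.1. Proofs of Section 3

*Proof of Lemma 1.* (a) The set $Z(\mathcal B)$ contains $\mathbb B(0,1/2)$, so Slater's condition holds. The optimality conditions give
$$w=\sum_i\theta_i(c-p_i),$$
where $\theta_i\ge0$, and $\theta_i>0$ only if $\|c-p_i\|=1-r_i$. Taking norms shows that $\Theta=\sum_i\theta_i\ge1$. Dividing by $\Theta$ gives the representation of $c$.

For every $c'\in Z(\mathcal B)$,
$$0\ge\sum_i\theta_i\big(\|c'-p_i\|^2-\|c-p_i\|^2\big)=\Theta\|c'-c\|^2+2\langle c'-c,w\rangle\ge\|c'-(c-w)\|^2-1.$$
Thus $c-w\in K(\mathcal B)$. This point is the unique minimizer of $\langle w,\cdot\rangle$ over $\mathbb B(c,1)$, and that ball contains $K(\mathcal B)$.

(b) We have $Z(\mathcal B')\subseteq Z(\mathcal B)$. If $c\in Z(\mathcal B)$, then $\|c\|\le3/2$ and
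$$\|(1-2\varepsilon)c-p_i\|\le(1-2\varepsilon)(1-r_i)+2\varepsilon(\tfrac12-r_i)=1-r_i-\varepsilon.$$
Hence $(1-2\varepsilon)c\in Z(\mathcal B')$. The support functions of the two center sets therefore differ by at most $3\varepsilon$ on the unit sphere. By (a), the same is true of the two hulls, which is the claimed Hausdorff bound. ∎

### A.2. Proofs of Section 4

*Proof of Lemma 4.* Assume $w\ne0$. Choose $s',x'\in K$ within distance $\varepsilon$ of $s$ and $x$, respectively. Then $\langle w,s'\rangle\le\min_K\langle w,\cdot\rangle+2\varepsilon\|w\|$. By strong convexity,
$$\tfrac12(s'+x')-\tfrac18\|s'-x'\|^2\,w/\|w\|\in K.$$
Evaluating $\langle w,\cdot\rangle$ at this point gives
$$\langle w,s'-x'\rangle\le4\varepsilon\|w\|-\tfrac14\|w\|\,\|s'-x'\|^2.$$
Now (6) follows from $\langle w,s-x\rangle\le\langle w,s'-x'\rangle+2\varepsilon\|w\|$, from $\|s'-x'\|^2\ge\frac12\|s-x\|^2-4\varepsilon^2$, and from $\varepsilon\le1$.

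For (7), add $\langle y-w,s-x\rangle\le\|y-w\|\,\|s-x\|$ to (6) and maximize over the value of $\|s-x\|$. ∎

### A.3. Proofs of Section 5

*Proof of Proposition 4.* We distinguish large and small gradients, in the spirit of [7, 8, 2]. In this proof, constants may depend on $\kappa$ and $r$. Put
$$e_n=f(x_n)-\mathrm P^\star,\qquad b_n=G^\star n^{-r}+n^{-2r},\qquad\varepsilon_n=\min\{1,2n^{-r}\}.$$
Since $x_n=\sum_{t\le n}\frac{2t}{n(n+1)}s_t$, the point $x_n$ lies within $\varepsilon_n$ of $D$. Also $d_H(D_{n+1},D)\le\varepsilon_n$. Strong convexity gives
$$e_n+G^\star\varepsilon_n\ge\tfrac\mu2\|x_n-x^\star\|^2\ge0, \tag{11}$$
which proves the required lower bound on $e_n$.

Let $w=\nabla f(x_n)$ and $\vartheta=(1-r)/4$. Convexity gives $\langle w,s_{n+1}-x_n\rangle\le-e_n+\varepsilon_n\|w\|$. Combine this inequality with (6), using the weights $1-\vartheta$ and $\vartheta$. Smoothness then yields
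$$e_{n+1}\le\big(1-(1-\vartheta)\lambda_n\big)e_n+7\lambda_n\varepsilon_n\|w\|+\lambda_n\Big(\frac{\lambda_n}2-\frac{\vartheta\|w\|}8\Big)\|s_{n+1}-x_n\|^2.$$
From $\|w\|\le G^\star+\|x_n-x^\star\|$, (11) and Young's inequality, we obtain $7\varepsilon_n\|w\|\le\vartheta e_n+Cb_n$.

If $\|w\|\ge4\lambda_n/\vartheta$, the last term is nonpositive. For a constant $C'$, it follows that
$$e_{n+1}\le\Big(1-\frac{1+r}{n+2}\Big)e_n+\frac{C'b_n}{n+2}. \tag{12}$$
Otherwise $e_n\le\|w\|^2/(2\mu)\le C\lambda_n^2$, and the last term is at most $18\lambda_n^2$. In that case $e_{n+1}\le Cb_{n+1}$.

For $n\ge n_0=\lceil8/(1-r)\rceil$, we have
$$b_{n+1}\ge\Big(1-\frac{2r}n\Big)b_n\qquad\text{and}\qquad\frac{1+r}{n+2}-\frac{2r}n\ge\frac{1-r}{2(n+2)}.$$
Hence the bound $e_n\le Bb_n$ passes from $n$ to $n+1$ in both cases, provided that $B\ge\max\{C,\,2C'/(1-r)\}$. For $n\le n_0$, we have $\|x_n-x^\star\|\le5$ and therefore $e_n\le5G^\star+13$. Enlarging $B$ covers these indices and completes the induction. ∎
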